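\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\corref}[1]{Corollary~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Cost of Initializing Stochastic Gradient Descent for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

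\begin{document}
\maketitle

\begin{abstract}
We study how many stochastic matrix-vector products it takes to find a good
starting point for streaming PCA. Shamir showed that one approximate power
iteration makes the squared overlap with the leading eigenvector about $1/n_A$
instead of $1/d$, where $n_A$ is the numerical rank and $d$ is the dimension. It
uses $\Ocal(db^2\log d)$ products, where $b$ bounds the norm of the samples. We
determine how far this can be improved by any algorithm: the optimal cost is
$\Theta(b\sqrt{d/n_A})$ with one round of products, and $\Theta(b)$ with two.
This follows from a lower bound which holds for every spectrum and every number
$r$ of rounds. It shows that minibatch power iteration is optimal, up to factors
depending only on $r$, until it reaches the guarantee of its noiseless version.
It also shows that dimension-free initialization in $r$ rounds is possible if
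and only if the normalized Schatten $r$-norm of the covariance matrix is
bounded, whereas with exact products a bounded Schatten $2r$-norm suffices.
Finally, we use the two-round initializer to obtain an eigengap-free guarantee
for stochastic gradient descent in which the dimension does not appear.
\end{abstract}

\section{Introduction}

In streaming principal component analysis (PCA), we wish to solve
\begin{equation}\label{eq:obj}
\max_{\bw\in\reals^d:\norm{\bw}=1}\bw^\top A\bw,
\end{equation}
given i.i.d.\ positive semidefinite matrices $\tilde A_1,\tilde A_2,\ldots$ with
mean $A$ and spectral norm at most $b\norm{A}$. The standard method is
stochastic gradient descent (SGD), or Oja's method \cite{oja}, which iterates
$\bw_t=(I+\eta\tilde A_t)\bw_{t-1}$ and normalizes the result. It touches each
sample only through a product with a vector.

The first eigengap-free analysis of SGD is due to Shamir \cite{shamir}. His
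bound depends on the starting point through a number $p$ with
$1/\inner{\bv,\bw_0}^2\le p$, where $\bv$ is a leading eigenvector of $A$, and
does not otherwise involve the dimension. A random start has $p$ of order $d$.
A single \emph{exact} power iteration reduces this to roughly the numerical rank
$n_A=\norm{A}_F^2/\norm{A}^2$ \cite{shamirfast}, and further exact iterations
give bounds in terms of higher Schatten norms \cite{troppkrylov}. Lemma~1 of
\cite{shamir} carries the first of these facts over to the streaming setting: by
averaging $T_0=\Ocal(db^2\log d)$ products of the samples with one Gaussian
vector, it obtains $p=\Ocal(n_A\log d)$. The dimension has thus moved from the
convergence rate to the cost of the initialization. We ask how much of this cost
is necessary.

Later work sharpened the analysis of SGD considerably
\cite{jain,allenzhu,gu}. Most recently, Gu, Kumar, Tian and Yang \cite{gu}
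obtained near-optimal eigengap-free rates for samples of arbitrary rank. These
analyses, like those of the minibatch power method \cite{mitliagkas,hardt},
start from an isotropic vector and spend at least a logarithmic number of
sequential steps in $d$ to escape from it. On the side of lower bounds, there are
statistical bounds on the number of samples \cite{allenzhu,gu}, bounds on the
number of exact matrix-vector products \cite{simchowitz,braverman,bakshi}, and
bounds on the number of rounds of linear measurements under additive Gaussian
noise \cite{kacham}. None of them answers our question. In particular, one exact
product is enough for the task, and we will see that $\Ocal(b)$ samples are
enough as well. The difficulty arises only when sampling noise and limited
adaptivity are present together.

Let $1=s_1\ge s_2\ge\ldots\ge s_d$ be the eigenvalues of $A/\norm{A}$, and write
\[
n_q=\sum_{i=1}^d s_i^q ,
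\]
so that $n_2=n_A$. We consider arbitrary algorithms which request their products
in $r$ adaptive rounds. Our results, which to the best of our knowledge are the
first tight bounds for this problem, are the following:
\begin{itemize}
\item Attaining $p=\Ocal(n_A)$ in one round, as in \cite{shamir}, takes
  $\Theta(b\sqrt{d/n_A})$ products in the worst case. With two rounds it takes
  $\Theta(b)$.
\item More generally, fix $r$ and \emph{any} spectrum with $s_2<1$. For all $p$
  between a constant multiple of $n_{2r}$ (the guarantee of $r$ exact power
  iterations) and $d/6$, the optimal number of products is
  \[
  \Theta\left(b+b\,(n_r/p)^{1/r}\right).
  \]
  It is attained by minibatch power iteration, which stores $\Ocal(1)$ vectors.
  The lower bound holds for algorithms with unlimited memory which know the
  spectrum.
\item The cost and $p$ can both be bounded independently of $d$ if and only if
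  $n_r$ is bounded. The numerical rank is therefore exactly the right parameter
  for \emph{two} stochastic rounds. For one round, it is the trace.
\item Under a bound on $n_q$, we determine the worst-case cost for every $q$ and
  $r$. There are three regimes, separated by $r=q/2$ and $r=q$.
\item After the two-round initializer, $T$ steps of SGD have relative error
  $\Ocal(\log(n_AT)\sqrt{b/T})$ with constant probability, in any dimension.
\end{itemize}
Our hard distributions use samples of high rank, as the setting of \cite{shamir}
allows. This is unavoidable, since rank-one samples have $n_1\le b$, and one
round is then already dimension-free. Also, for $p$ below $n_{2r}$ our tight
bounds are only worst-case ones, and we leave open the optimal cost for an
individual spectrum in that range.

\section{Setting}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean or spectral norm,
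$\norm{\cdot}_F$ is the Frobenius norm, and $[N]=\{1,\ldots,N\}$. The letters
$c,C$ stand for positive constants which may change between occurrences. They
are numerical unless stated otherwise.

We normalize $\norm{A}=1$, and call $\bs=(s_1,\ldots,s_d)$ the spectrum. For
$b\ge1$, a distribution over positive semidefinite matrices $\tilde A$ with mean
$A$ is \emph{$b$-bounded} if $\norm{\tilde A}\le b$ almost surely. This implies
$\norm{\tilde A-A}\le b$, so it is the same assumption as in \cite{shamir}. In
upper bounds, $\bv$ is any fixed leading unit eigenvector of $A$. In lower
bounds, it will be unique up to sign.

An \emph{$r$-round initializer} is a randomized algorithm of the following form:
\begin{itemize}
\item In each of $r$ rounds, it asks for any number of new samples, and names a
  list of vectors for each of them. These choices may depend on the answers in
  earlier rounds.
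\item It receives the product of each new sample with each vector in that
  sample's list. The samples are then discarded.
\item After the last round it returns a unit vector $\bw_0$, which may be any
  measurable function of what it has seen.
\end{itemize}
It has \emph{cost} $T_0$ if it never requests more than $T_0$ products in total.
It \emph{attains $p$} on a class of distributions if for each of them,
$1/\inner{\bv,\bw_0}^2\le p$ with probability at least $2/3$.

The main example is \emph{minibatch power iteration} with batch size $m$:
\begin{itemize}
\item Draw a standard Gaussian vector $\bg\in\reals^d$.
\item Let $\hat A_1,\ldots,\hat A_r$ be the averages of $r$ disjoint batches of
  $m$ samples, and let $M=\hat A_r\cdots\hat A_1$.
\item Return $\bw_0=M\bg/\norm{M\bg}$.
\end{itemize}
This takes $r$ rounds and has cost $rm$. For $r=1$ it is the initializer of
\cite{shamir}.

\section{Initialization for a Given Spectrum}

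The central result of this paper is the following lower bound.

\begin{theorem}\label{thm:lower}
Fix $b\ge1$, a spectrum $\bs$ with $s_2<1$, and an $r$-round initializer of cost
$T_0$. Let $N\ge\max\{2,10T_0/b\}$ be an integer. Then there is a $b$-bounded
distribution whose mean has spectrum $\bs$, such that with probability at least
$3/4$,
\[
\frac{1}{\inner{\bv,\bw_0}^2}~\ge~
c\cdot\max\left\{\sum_{i:\,s_i\le 1/N}\left(\frac{s_i}{N}\right)^r~,~
\frac{n_N}{N}\right\},
\]
where $c$ is a positive numerical constant.
\end{theorem}

The proof is in Subsection~\ref{sec:lower}. The first term is the main one. The
second holds for any number of rounds, and is used only in
\corref{cor:dichotomy}.

The hard distribution is easy to describe when $b=1$. Each sample is the
orthogonal projection onto a random set of eigenvectors of $A$, which includes
the $i$-th one with probability $s_i$. Multiplying by $A^r$ shrinks the square of
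the $i$-th coordinate by $s_i^{2r}$. Multiplying by $r$ samples leaves this
coordinate intact with probability $s_i^r$ and erases it otherwise, so its
expected square shrinks only by $s_i^r$. With $N$ products, an algorithm can
average over on the order of $N^r$ such chains of samples. The theorem says that
on the small eigenvalues, no algorithm does better than this averaging. The next
theorem says that no distribution is harder.

\begin{theorem}\label{thm:upper}
For any $b$-bounded distribution, $r$ rounds of minibatch power iteration with
$m\ge200rb$ satisfy, with probability at least $9/10$,
\[
\frac{1}{\inner{\bv,\bw_0}^2}~\le~C\sum_{i=1}^d\left(s_i^2+\frac{bs_i}{m}\right)^r
~\le~C2^r\left(n_{2r}+\left(\frac bm\right)^rn_r\right),
\]
where $C$ is a numerical constant.
\end{theorem}

The proof is in Subsection~\ref{sec:upper}. To compare the two theorems, let
$T_r(\bs,b,p)$ be the smallest cost of an $r$-round initializer which attains
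$p$ on all $b$-bounded distributions whose mean has spectrum $\bs$.

\begin{corollary}\label{cor:optimal}
If $s_2<1$ and $C2^rn_{2r}\le p\le d/6$, where $C$ is a large enough numerical
constant, then
\[
c\,b\left(1+(n_r/p)^{1/r}\right)~\le~T_r(\bs,b,p)~\le~
C\,r\,b\left(r+(n_r/p)^{1/r}\right).
\]
\end{corollary}

\begin{corollary}\label{cor:dichotomy}
Fix $r$ and $b$, and let $\mathcal S$ be any set of spectra with $s_2<1$, of
arbitrary dimensions. There is a finite $p$ with
$\sup_{\bs\in\mathcal S}T_r(\bs,b,p)<\infty$ if and only if
$\sup_{\bs\in\mathcal S}n_r<\infty$.
\end{corollary}

Both are proved in Subsection~\ref{sec:cors}. As an example, take
$s_i=i^{-\alpha}$. The numerical rank is bounded whenever $\alpha>1/2$, and one
exact product then gives a constant $p$. With stochastic products, attaining a
large constant $p$ in one round costs $\Theta(bd^{1-\alpha})$ for
$1/2<\alpha<1$, and $\Theta(b\log d)$ for $\alpha=1$. For general $\alpha>0$, a
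dimension-free cost is possible precisely when $r>1/\alpha$, while with exact
products $r>1/(2\alpha)$ is enough.

\section{Initialization under a Numerical Rank Assumption}

Suppose now that, as in \cite{shamir}, we only have a bound on the numerical
rank, or more generally on $n_q$, and would like $p$ to be of the same order.

\begin{theorem}\label{thm:worst}
Fix a real $q\ge1$, an integer $r\ge1$, and a constant $\kappa$ which is large
enough in terms of $q,r$. Suppose that
\begin{itemize}
\item $b\ge1$ and $n\ge2$,
\item $d/n$ is large enough in terms of $q,r,\kappa$.
\end{itemize}
Then the smallest cost of an $r$-round initializer which attains $p=\kappa n$ on
all $b$-bounded distributions with $n_q\le n$ is, up to factors depending only
on $q,r,\kappa$,
\[
\begin{cases}
b & \text{if } r\ge q,\\[2pt]
b\,(d/n)^{\frac1r-\frac1q} & \text{if } q/2\le r<q,\\[2pt]
b\,n\,(d/n)^{1-\frac{2r-1}{q}} & \text{if } r<q/2.
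\end{cases}
\]
\end{theorem}

The proof is in Subsection~\ref{sec:worst}. The case $q=2$, $r=1$ shows that the
$db^2\log d$ products in Lemma~1 of \cite{shamir} can be reduced to
$b\sqrt{d/n_A}$ and no further, however the queries are designed and the answers
are combined. The case $q=2$, $r=2$ shows that a second round removes the
dimension altogether. In the third regime the target lies below the guarantee of
exact power iteration. There the optimal algorithm works with a block of
vectors, and the lower bound needs a different distribution.

Lastly, we record what the initializer gives for \eqref{eq:obj}.

\begin{theorem}\label{thm:sgd}
Consider any $b$-bounded distribution, and suppose that
\begin{itemize}
\item $\bw_0$ is computed by $r$ rounds of minibatch power iteration with
  $m=\lceil200rb\rceil$,
\item SGD is then run on $T\ge2$ new samples, with $\eta=1/(20\sqrt{bT})$.
\end{itemize}
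Then with probability at least $2/3$, the vector $\bw=\bw_T/\norm{\bw_T}$
satisfies
\[
1-\bw^\top A\bw~\le~C\log(n_rT)\sqrt{\frac bT},
\]
where $C$ is a numerical constant.
\end{theorem}

For $r=2$, this should be compared to Corollary~2 of \cite{shamir}, which gives
error $\Ocal(b\log(T)\sqrt{n_A\log(d)/T})$ with probability
$\Omega(1/(n_A\log d))$. The improvements in the rate and in the success
probability are known for a random start, with logarithmic factors in $d$
\cite{gu}, and our proof in Subsection~\ref{sec:sgd} follows the strategy of
that paper. What is new is that $\Ocal(b)$ initial samples eliminate $d$.

\section{Proofs}

We use the following standard facts, in which $\Gamma$ and $\bg$ have i.i.d.\
standard Gaussian entries.
\begin{itemize}
\item[(F1)] If $\Gamma$ is $a\times k$ with $a\ge k$, then
  $\E\,\sigma_{\min}(\Gamma)\ge\sqrt a-\sqrt k$. For $t\ge0$, each of the events
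  $\sigma_{\min}(\Gamma)<\sqrt a-\sqrt k-t$ and
  $\norm{\Gamma}>\sqrt a+\sqrt k+t$ has probability at most $e^{-t^2/2}$
  \cite[Thm.~II.13]{davidson}.
\item[(F2)] For fixed matrices $B,B'$, we have
  $\E\norm{B\Gamma B'}\le\norm{B}\norm{B'}_F+\norm{B}_F\norm{B'}$
  \cite[Prop.~10.1]{halko}.
\item[(F3)] For a fixed $B\ne0$ and $x>0$, we have
  $\Pr(\norm{B\bg}^2\le x\norm{B}_F^2)\le\sqrt{ex}$. This is Markov's inequality
  with $\E e^{-\lambda\norm{B\bg}^2}\le(1+2\lambda\norm{B}_F^2)^{-1/2}$ and
  $\lambda=1/(2x\norm{B}_F^2)$.
\item[(F4)] For independent random matrices with $0\preceq Z_t\preceq I$, we have
  $\E\,\tr\exp(\sum_tZ_t)\le\tr\exp((e-1)\sum_t\E Z_t)$
  \cite[Lemmas 3.4 and 5.8]{tropp}.
\end{itemize}

\subsection{Proof of \thmref{thm:lower}}\label{sec:lower}

Both of our lower bounds reduce to the following problem. Fix $N\ge2$ diagonal
matrices $X_1,\ldots,X_N$ with entries in $\{0,1\}$, and let $O$ be a uniformly
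random $d\times d$ orthogonal matrix. A deterministic algorithm requests fewer
than $K$ products in $r$ rounds. Each product is $OX_jO^\top\bu$, for an index
$j$ and a vector $\bu$ of its choice, and indices may be reused freely. The
algorithm returns a unit vector $\bw_0$, and we write $\bz=O^\top\bw_0$.

The \emph{pattern} of a coordinate $i$ is the set $\{j:(X_j)_{ii}=1\}$. For
$S\subseteq[N]$, let $J_S$ be the set of coordinates whose pattern is exactly
$S$, and let $X_S=\prod_{j\in S}X_j$, with $X_\emptyset=I$. The leading
eigenvector will correspond to a coordinate in $J_{[N]}$.

The proof has three steps. First, we show that whatever the algorithm does, $z_i$
is given by a polynomial of degree $r$ in the pattern of $i$, whose top
coefficients are constrained by the queries of the first round. Second, such a
polynomial is determined by its values on patterns of size at most $r$. If each
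of these patterns is shared by many coordinates, then $\norm{\bz}=1$ forces these
values to be small, and extrapolation bounds the value on the pattern $[N]$.
Third, we check that random projections produce enough coordinates of each small
pattern.

The first step is a rotation invariance argument, in the spirit of the reductions
from adaptive algorithms to block Krylov methods in \cite{chewi,bakshi}. Here
there are several matrices, and the first round has to be tracked separately.

\begin{lemma}\label{lem:span}
Suppose $K\le d$. There are deterministic subspaces
$V_1,\ldots,V_N\subseteq\reals^K$ with $\sum_j\dim V_j\le K$, and a random matrix
$G\in\reals^{d\times K}$ defined jointly with $O$, such that $G/\sqrt d$ is
uniformly distributed over matrices with orthonormal columns, and almost surely
\[
\bz=\sum_{|S|\le r}X_SG\bc_S
\]
for some $\bc_S\in\reals^K$, where $\bc_S\in V_S:=\sum_{j\in S}V_j$ whenever
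$|S|=r$.
\end{lemma}

\begin{proof}
We generate $O$ gradually. At any time, $O^\top$ has been revealed on a subspace
$E$, with image $E'$. Given the past, its restriction to $E^\perp$ is a uniformly
random isometry onto $(E')^\perp$. This remains true after revealing $O^\top\bu$
or $O\bu$, for any $\bu$ determined by the past. In each round we first reveal
$O^\top\bu$ for all the queries $\bu$ of that round, and only then reveal the
answers $O(X_jO^\top\bu)$. At the end we reveal $O^\top\bw_0$.

The queries of the first round are deterministic. Let $k$ be the dimension of
their span. A fixed orthonormal basis of this span is mapped by $O^\top$ to a
uniformly random orthonormal $k$-frame $U$. Later, revealing $O^\top\bu$ for
$\bu\notin E$ requires a uniformly random unit vector in $(E')^\perp$. We generate
it by projecting a new standard Gaussian vector onto $(E')^\perp$ and normalizing.
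The new $E'$ is then spanned by the old one and this Gaussian vector. Revealing an
answer adds only $X_jO^\top\bu$ to $E'$.

At most $K-k$ Gaussian vectors are needed, and we draw exactly $K-k$ in advance.
Append them to $U$, apply Gram--Schmidt, and multiply by $\sqrt d$. The resulting
matrix $G$ has the stated law. Each query $\bu$ of the first round satisfies
$O^\top\bu=G\bc$ for a deterministic $\bc$. Let $V_j$ be the span of these vectors
$\bc$, over the queries of the first round with index $j$. For $\ell\ge1$, define
\[
W_\ell=\mathrm{span}\Big(\{X_SG\bc:|S|<\ell,\ \bc\in\reals^K\}\cup
\{X_SG\bc:|S|=\ell,\ \bc\in V_S\}\Big).
\]
These subspaces are nested and contain the columns of $G$. Moreover,
$X_jW_\ell\subseteq W_{\ell+1}$, since $X_jX_S=X_{S\cup\{j\}}$. After the first
round, $E'\subseteq W_1$. If $E'\subseteq W_\ell$ after round $\ell$, then
$O^\top\bu\in W_\ell$ for every query $\bu$ of round $\ell+1$, so
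$E'\subseteq W_{\ell+1}$ after that round. Hence $\bz\in W_r$.
\end{proof}

The second step is the following lemma.

\begin{lemma}\label{lem:overlap}
In the problem above, the following hold.
\begin{itemize}
\item[(a)] For every $i\in J_{[N]}$, we have $\E z_i^2\le K/|J_{[N]}|$.
\item[(b)] Suppose that for some $L>0$, we have $|J_S|\ge LN^{r-|S|}$ for all
  $S\subseteq[N]$ with $|S|\le r$. Then for any fixed nonempty
  $J\subseteq J_{[N]}$, with probability at least $9/10$,
  \[
  \sum_{i\in J}z_i^2~\le~C\,\frac{(K+|J|N)N^{r-1}}{L}.
  \]
\end{itemize}
\end{lemma}

\begin{proof}
Write $G_J$ and $\bz_J$ for restrictions to the rows in a set $J$. When
\lemref{lem:span} applies, it gives, for every $R\subseteq[N]$,
\begin{equation}\label{eq:pattern}
\bz_{J_R}=G_{J_R}\bff_R,\qquad\text{where}\qquad
\bff_R=\sum_{S\subseteq R,\ |S|\le r}\bc_S .
\end{equation}

Part (a) is trivial if $K>d$. Otherwise, let $P$ be the orthogonal projection
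onto the column space of $G_{J_{[N]}}$. By \eqref{eq:pattern} and
$\norm{\bz}=1$, we have $z_i^2\le P_{ii}$. The rows of $G$ are exchangeable and
$\tr P\le K$, so $\E P_{ii}\le K/|J_{[N]}|$.

For part (b), we may assume that $L\ge C_0(K+N)N^{r-1}$ for a large numerical
constant $C_0$, since otherwise the claimed bound is at least $1$. In particular,
$d\ge L\ge16K$. We may represent $G=\sqrt d\,\Gamma(\Gamma^\top\Gamma)^{-1/2}$,
where $\Gamma$ is a $d\times K$ standard Gaussian matrix. There are at most
$eN^r$ sets of size at most $r$. By (F1), except with probability
$e^{-d/2}+eN^re^{-L/32}\le1/20$, we have $\norm{\Gamma}\le3\sqrt d$ and
$\sigma_{\min}(\Gamma_{J_R})\ge\frac12\sqrt{|J_R|}$ for all $|R|\le r$. On this
event $\sigma_{\min}(G_{J_R})\ge\frac16\sqrt{|J_R|}$, so \eqref{eq:pattern} gives
\[
1=\norm{\bz}^2~\ge~\frac L{36}\sum_{|R|\le r}N^{r-|R|}\norm{\bff_R}^2 .
\]
By M\"obius inversion, $\bc_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\bff_R$,
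hence $\norm{\bc_S}^2\le2^r\sum_{R\subseteq S}\norm{\bff_R}^2$. Since
$\sum_{S\supseteq R}N^{-|S\setminus R|}\le(1+1/N)^N\le e$, it follows that
\begin{equation}\label{eq:coef}
\sum_{|S|\le r}N^{r-|S|}\norm{\bc_S}^2~\le~
e2^r\sum_{|R|\le r}N^{r-|R|}\norm{\bff_R}^2~\le~\frac{36e\,2^r}{L}.
\end{equation}

We now extrapolate to the pattern $[N]$. Let $P_S$ be the orthogonal projection
onto $V_S$ if $|S|=r$, and the identity on $\reals^K$ if $|S|<r$. Define the
deterministic matrix
\[
H=\sum_{|S|\le r}N^{|S|-r}P_S .
\]
We have $\bz_J=G_J\sum_SP_S\bc_S$, so by Cauchy--Schwarz and \eqref{eq:coef},
\begin{equation}\label{eq:cs}
\norm{\bz_J}^2~\le~\norm{G_JH^{1/2}}^2\cdot\frac{36e\,2^r}{L}.
\end{equation}
Using $N\ge2$ and $\sum_j2^j/j!=e^2$, we get
\[
\norm{H}\le\sum_{j\le r}\frac{N^{2j-r}}{j!}\le\frac{e^2N^r}{2^r},\qquad
\tr H\le K\binom{N-1}{r-1}+K\sum_{j<r}\frac{N^{2j-r}}{j!}
\le\frac{(4+e^2)KN^{r-1}}{2^r}.
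\]
In the trace bound we used that each $V_j$ appears in $\binom{N-1}{r-1}$ of the
spaces $V_S$ with $|S|=r$. This is where the constraint on the first round saves
a factor of $N$.

It remains to compare $G$ to a Gaussian matrix. By rotation invariance,
$(\Gamma^\top\Gamma)^{1/2}$ is independent of $G$, and its mean is $\alpha I$ for
some $\alpha$. By (F1), $\alpha\ge\sqrt d-\sqrt K\ge\frac34\sqrt d$. Thus
$\E[\Gamma\mid G]=\alpha G/\sqrt d$, and by Jensen's inequality and (F2),
\[
\E\norm{G_JH^{1/2}}~\le~\tfrac43\,\E\norm{\Gamma_JH^{1/2}}
~\le~\tfrac43\left(\sqrt{\tr H}+\sqrt{|J|\,\norm{H}}\right).
\]
By Markov's inequality,
$\norm{G_JH^{1/2}}^2\le C2^{-r}(K+|J|N)N^{r-1}$ except with probability $1/20$.
Substituting into \eqref{eq:cs} proves (b).
\end{proof}

We turn to the third step. For an orthogonal matrix $O$, consider the
distribution
\begin{equation}\label{eq:hard}
\tilde A=b\,\zeta\cdot O\,\mathrm{diag}(\xi_1,\ldots,\xi_d)\,O^\top,
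\end{equation}
where $\zeta,\xi_1,\ldots,\xi_d$ are independent Bernoulli variables with means
$1/b,s_1,\ldots,s_d$. It is $b$-bounded, its mean has spectrum $\bs$, and
$\bv=O\be_1$. We prove the claim for a uniformly random $O$, which implies it for
some fixed $O$.

Call a product \emph{useful} if its sample has $\zeta=1$. The list of vectors for
a sample is chosen independently of that sample, so the expected number of useful
products is at most $T_0/b\le N/10$. We modify the initializer so that it stops,
with an arbitrary output, rather than exceed $N$ useful products. This changes
the output with probability at most $1/10$. Let $X_j$ be the diagonal matrix in
the $j$-th queried sample with $\zeta=1$, where we draw $X_1,\ldots,X_N$ in
advance. Conditioned on these matrices, on all the variables $\zeta$, and on the
initializer's randomness, we are in the problem above with $K=N+1$. Also,
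$1\in J_{[N]}$, and $\inner{\bv,\bw_0}=z_1$.

Let $\tau=\sum_{i:s_i\le1/N}s_i^r$. For the first term in the theorem we may
assume that $\tau\ge C_0N^r$ for a large constant $C_0$, because $1/z_1^2\ge1$
always. For $|S|\le r$,
\[
\E|J_S|=\sum_{i=1}^ds_i^{|S|}(1-s_i)^{N-|S|}
~\ge~\frac14\sum_{i:\,s_i\le1/N}s_i^{|S|}~\ge~\frac\tau4N^{r-|S|}.
\]
Each $|J_S|$ is a sum of independent indicators. By a Chernoff bound, the
hypothesis of \lemref{lem:overlap}(b) holds with $L=\tau/8$, except with
probability $eN^re^{-\tau/32}\le1/100$. Applying it with $J=\{1\}$, we get
$z_1^2\le CN^r/\tau$, except with a further probability of $1/10$.

For the second term, $|J_{[N]}|=1+Y$, where $Y$ is a sum of independent
indicators with mean $n_N-1$. Therefore,
\[
\E\frac1{|J_{[N]}|}=\int_0^1\E[x^Y]\,dx\le\int_0^1e^{-(n_N-1)(1-x)}dx
\le\min\left\{1,\frac1{n_N-1}\right\}\le\frac2{n_N}.
\]
By \lemref{lem:overlap}(a) and Markov's inequality, $z_1^2\le CN/n_N$ except with
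probability $1/50$. The failure probabilities sum to less than $1/4$, which
proves the theorem.

\subsection{Proof of \thmref{thm:upper}}\label{sec:upper}

The task is to bound $\E\norm{M}_F^2$ when the samples do not commute. We use a
weak majorization argument. Gu et al.\ \cite{gu} use such an argument for the SGD
iterates, with a scalar bound on the variance. We need a version in which the
variance bound is a matrix. Its consequence for the trace is closely related to
an inequality of Buchholz \cite{buchholz}.

For a positive semidefinite $X$ and $x_1\ge\ldots\ge x_d\ge0$, write
$X\prec(x_i)$ if for every $k$, the $k$ largest eigenvalues of $X$ sum to at most
$x_1+\ldots+x_k$. By von Neumann's trace inequality and summation by parts, this
implies
\begin{equation}\label{eq:vn}
\tr(XY)\le\sum_ix_iy_i
\end{equation}
for every symmetric $Y$ with eigenvalues $y_1\ge\ldots\ge y_d\ge0$.

\begin{lemma}\label{lem:major}
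Let $B$ be a random symmetric matrix with $\E B^2\preceq Q$, where $Q$ has
eigenvalues $\beta_1\ge\ldots\ge\beta_d$. If $X$ is a fixed matrix with
$X\prec(x_i)$, then $\E[BXB]\prec(\beta_ix_i)$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\ldots\ge\lambda_d$ be the eigenvalues of $X$, and let
$\lambda_{d+1}=0$. Write $X=\sum_\ell(\lambda_\ell-\lambda_{\ell+1})P_\ell$, where
$P_\ell$ is an orthogonal projection of rank $\ell$. Let $P$ be any orthogonal
projection of rank $k$. Replacing either projection by $I$, we see that
\[
\E\,\tr(PBP_\ell B)\le\min\{\tr(PQ),\tr(P_\ell Q)\}
\le\sum_{i\le\min\{k,\ell\}}\beta_i .
\]
Summing over $\ell$ gives $\tr(P\,\E[BXB])\le\sum_{i\le k}\beta_i\lambda_i$. By
summation by parts, this is at most $\sum_{i\le k}\beta_ix_i$.
\end{proof}

Since $0\preceq\tilde A\preceq bI$, we have $\tilde A^2\preceq b\tilde A$, and so
$\E\hat A_j^2\preceq A^2+\frac bmA$. From now on, let
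\[
\beta_i=s_i^2+\frac{bs_i}m,\qquad\Psi=\sum_i\beta_i^r .
\]
Applying \lemref{lem:major} $r$ times, starting from $X=I$, yields
\begin{equation}\label{eq:M}
\E[MM^\top]\prec(\beta_i^r),\qquad\text{and in particular}\qquad
\E\norm{M}_F^2\le\Psi .
\end{equation}
The matrices $M$ and $M^\top$ have the same law, with mean $A^r$. Since
$m\ge200rb$,
\begin{equation}\label{eq:Mv}
\E\norm{M\bv-\bv}^2=\E\norm{M^\top\bv-\bv}^2\le\beta_1^r-1\le e^{1/200}-1\le0.0051 .
\end{equation}
Thus $\norm{M^\top\bv}\ge1/2$ except with probability $0.021$. Given this, (F3)
shows that $\inner{\bv,M\bg}^2\ge c$ except with probability $0.03$. By
\eqref{eq:M} and Markov's inequality, $\norm{M\bg}^2\le C\Psi$ except with
probability $0.03$. This proves the first inequality of the theorem, and the
second follows from $(x+y)^r\le2^r(x^r+y^r)$.

\subsection{Proofs of \corref{cor:optimal} and \corref{cor:dichotomy}}
\label{sec:cors}

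The upper bound in \corref{cor:optimal} is \thmref{thm:upper} with
$m=\lceil200rb+Cb(n_r/p)^{1/r}\rceil$.

For the lower bound, suppose an initializer of cost $T_0$ attains $p$. We first
note that $T_0\ge b/2$. Indeed, run it on \eqref{eq:hard} with a uniformly random
$O$. It receives a nonzero answer with probability at most $T_0/b$. The output it
would give if all answers were zero is independent of $O$, and so has squared
overlap at least $1/p$ with probability at most $p/d\le1/6$. Hence
$2/3\le T_0/b+1/6$.

We can therefore apply \thmref{thm:lower} with $N=\lceil10T_0/b\rceil\le12T_0/b$.
The event in that theorem must intersect the event that the initializer succeeds.
Since $(s_i/N)^r\le s_i^{2r}$ whenever $s_i>1/N$, we get
\[
p~\ge~c\sum_{i:\,s_i\le1/N}(s_i/N)^r~\ge~c\left(\frac{n_r}{N^r}-n_{2r}\right).
\]
As $n_{2r}\le p$, this gives $N\ge c(n_r/p)^{1/r}$, which proves
\corref{cor:optimal}.

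In \corref{cor:dichotomy}, the ``if'' part follows from \thmref{thm:upper} and
$n_{2r}\le n_r$. Conversely, suppose that cost $T_0$ suffices to attain $p$ for
every $\bs\in\mathcal S$, and fix $N$ as in \thmref{thm:lower}. The first term of
that theorem gives $\sum_{i:s_i\le1/N}s_i^r\le CpN^r$. The second gives
$n_N\le CpN$, so at most $CpN^{N+1}$ eigenvalues exceed $1/N$. Together these
bound $n_r$ uniformly over $\mathcal S$.

\subsection{Proof of \thmref{thm:worst}}\label{sec:worst}

In this subsection, constants may depend on $q$ and $r$, and in the lower bounds
also on $\kappa$. Let $\sigma=(n/d)^{1/q}$. If $n_q\le n$, then $n_a\le n$ for
$a\ge q$, and by H\"older's inequality, $n_a\le d\sigma^a$ for $a\le q$.

\paragraph{The case $r\ge q/2$.}
Take $m=\lceil200rb\max\{1,(d/n)^{1/r-1/q}\}\rceil$. Then $n_{2r}\le n$ and
$(b/m)^rn_r\le n$, so \thmref{thm:upper} gives the upper bound. For the lower
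bound, take $s_i=(n/2d)^{1/q}$ for all $i\ge2$. This spectrum has
$n_{2r}\le n_q\le n$ and $n_r\ge cd\sigma^r$, and we apply \corref{cor:optimal}
with $p=\kappa n$.

\paragraph{The lower bound for $r<q/2$.}
We must show that $T_0\ge cbd\sigma^{2r-1}$. The idea is to draw the samples from
a short fixed list of projections, so that further samples yield no new
matrices, and to hide $\bv$ among about $n$ nearly leading eigenvectors.

Let $N=\lceil r(2d/n)^{1/q}\rceil$ and $L=\lfloor d/(6N^r)\rfloor$. Then
$r<N\le C/\sigma$, and $L\ge d/(12N^r)$ when $d/n$ is large. We define
$X_1,\ldots,X_N$ by assigning patterns to the coordinates. Each $S$ with
$|S|\le r$ is given to $LN^{r-|S|}$ coordinates, which uses at most
$eLN^r\le d/2$ of them. The pattern $[N]$ is given to a set $J$ of
$\lfloor n/2\rfloor$ coordinates, and the empty pattern to all the rest.

Draw $O$ and $i^*\in J$ uniformly and independently, and let
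$\delta=1/(100(T_0+1))$. Given $O$ and $i^*$, a sample is generated as follows.
With probability $\delta$, it is $O\be_{i^*}\be_{i^*}^\top O^\top$. Otherwise it
is $b\zeta\cdot OX_jO^\top$, where $j$ is uniform in $[N]$ and $\zeta$ is an
independent Bernoulli variable with mean $1/b$. This distribution is $b$-bounded.
Its mean has the simple leading eigenvalue $1$, with $\bv=O\be_{i^*}$. The
eigenvalues outside $J$ are at most $r/N$, so $n_q\le n/2+d(r/N)^q\le n$.

Couple the run of the initializer with a run in which $\delta=0$, and which is
stopped rather than exceed $10T_0/b$ useful products. The two outputs differ with
probability at most $0.11$. In the second run, $\bz$ is independent of $i^*$.
After conditioning on the indices $j$, the variables $\zeta$ and the
initializer's randomness, \lemref{lem:overlap}(b) applies to this run with
$K=\lfloor10T_0/b\rfloor+1$. By Markov's inequality over $i^*$, we also have
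$z_{i^*}^2\le10\norm{\bz_J}^2/|J|$ except with probability $1/10$. So with
probability at least $0.69$, the original output satisfies
\[
\inner{\bv,\bw_0}^2~\le~C\,\frac{(K+nN)N^{2r-1}}{nd}.
\]
If the initializer attains $\kappa n$, it follows that $K+nN\ge cd/N^{2r-1}$. Now
$nN^{2r}/d\le C(d/n)^{2r/q-1}$, which tends to $0$ as $d/n$ grows. For large $d/n$
we can thus drop the term $nN+1$ from the left side, at the price of halving $c$.
This leaves $10T_0/b\ge cd/N^{2r-1}\ge cd\sigma^{2r-1}$.

\paragraph{The upper bound for $r<q/2$.}
Let $m=\lceil200rb/\sigma\rceil$. Then $\beta_i\le2\max\{s_i,\sigma\}^2$, so
$\Psi\le2^{r+1}d\sigma^{2r}$. Let $\rho=1/1600$ and
$k=\lceil\rho^{-2}2^{r+1}d\sigma^{2r}\rceil$, so that $\Psi/k\le\rho^2$. The
initializer draws a $d\times k$ standard Gaussian matrix $\Gamma$ and computes
$Y=M\Gamma/\sqrt k$. This takes $r$ rounds and
$rmk=\Ocal(bd\sigma^{2r-1})$ products. It returns a uniformly random unit vector
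in the span of the top $D=\lceil C_1n\rceil$ eigenvectors of $YY^\top$, where
$C_1$ is a large constant. Let $\Pi$ be the orthogonal projection onto this span.
We will show that $Y$ is small outside the range of $\Pi$, and that $\bv$ is close
to the image under $Y$ of a short vector.

Let $\theta=\rho^{1/r}$, and let $P$ project onto the eigenvectors of $A$ with
eigenvalue at most $\theta/4$. The kernel of $P$ has dimension at most
$(4/\theta)^qn$. By (F4) with $Z_t=P\tilde A_tP/b$, the expected number of
eigenvalues of $P\hat A_jP$ above $\theta$ is at most
\[
e^{-\theta m/b}\cdot d\,e^{(e-1)\theta m/(4b)}~\le~d\,e^{-\theta/(2\sigma)}
~\le~Cd\sigma^q~=~Cn .
\]
By interlacing, each $\hat A_j$ has at most $Cn$ eigenvalues above $\theta$ in
expectation. The number of singular values of $M$ above $\theta^r=\rho$ is at most
the sum of these $r$ counts, and so is at most $D$ except with probability $0.01$.
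Let $M'$ be obtained from $M$ by setting these singular values to zero. By (F2),
\[
\E\norm{M'\Gamma}/\sqrt k\le\rho+\sqrt{\Psi/k}\le1/800 ,
\]
so $\norm{M'\Gamma}/\sqrt k\le1/8$ except with probability $0.01$. When both
events hold, $Y$ is within $1/8$ of a matrix of rank at most $D$, and therefore
$\norm{(I-\Pi)Y}\le1/8$.

Next, let $\bu=\Gamma^\top\bv/\sqrt k$. By Chebyshev's inequality,
$\norm{\bu}\le2$ except with probability $0.01$. The vector
$\Gamma\Gamma^\top\bv/k$ has mean $\bv$ and covariance $(I+\bv\bv^\top)/k$, so by
\eqref{eq:M} and \eqref{eq:Mv},
\[
\E\norm{Y\bu-\bv}^2\le\E\norm{M\bv-\bv}^2+2\Psi/k\le0.006 .
\]
Hence $\norm{Y\bu-\bv}\le1/2$ except with probability $0.024$. On all these
events, $\norm{(I-\Pi)\bv}\le\frac12+\frac28$, so $\norm{\Pi\bv}^2\ge7/16$.
Finally, the output has the law of $\Pi\bg/\norm{\Pi\bg}$. By (F3) and Markov's
inequality, its squared overlap with $\bv$ is at least $c/D$, except with a
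further probability of $0.1$. The initializer thus attains $p=\Ocal(n)$.

\subsection{Proof of \thmref{thm:sgd}}\label{sec:sgd}

Let $Z_0=M$ and $Z_t=(I+\eta\tilde A_t)Z_{t-1}$, so that
$\bw=Z_T\bg/\norm{Z_T\bg}$. As in \cite{gu}, we bound $\norm{Z_T\bg}$ from below
by comparing $Z_T$ to its mean in Frobenius norm. We bound the unnormalized error
by splitting according to the last noise term, as in \cite{shamir}. Define
\[
a_i=(1+\eta s_i)^2,\qquad\mu_i=\beta_i^ra_i^T,\qquad
\Lambda=\norm{\E Z_T}_F^2=\sum_is_i^{2r}a_i^T,\qquad
\epsilon=\frac{\log(1000n_rT)}{\eta T}.
\]
We will show that the error is at most $C\epsilon$, so we may assume
$\epsilon\le1/2$.

For all $i$, we have $\beta_i^r\le2s_i^r$ and $a_i\le a_1e^{-\eta(1-s_i)}$. Since
$\Lambda\ge a_1^T$, the indices with $s_i<1-\epsilon$ contribute at most
$\Lambda/(500T)$ to $\sum_i\mu_i$. The other indices have $s_i\ge1/2$, hence
$\beta_i^r\le(1+2b/m)^rs_i^{2r}\le1.011s_i^{2r}$. Therefore,
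\begin{equation}\label{eq:mu}
\sum_i\mu_i\le1.012\Lambda,\qquad\sum_i(1-s_i)\mu_i\le2\epsilon\Lambda .
\end{equation}

Let $\Sigma_t=\E[Z_tZ_t^\top]$ and $\Delta=\tilde A-A$. We have
$\E\Delta^2\preceq bI$, so
$\E(I+\eta\tilde A)^2\preceq(1+\eta^2b)(I+\eta A)^2$. Also,
$(1+\eta^2b)^T\le1.003$. By \eqref{eq:M} and \lemref{lem:major},
\begin{equation}\label{eq:sigma}
\Sigma_t\prec(1.003\,\beta_i^ra_i^t)\qquad\text{for all }t\le T .
\end{equation}
In particular, $\E\norm{Z_T-\E Z_T}_F^2=\tr\,\Sigma_T-\Lambda\le0.02\Lambda$. Thus
$\norm{Z_T}_F^2\ge\Lambda/4$ except with probability $0.08$, and by (F3),
$\norm{Z_T\bg}^2\ge c\Lambda$ except with probability $0.18$ in total.

To bound the unnormalized error, let $D_j=(I-A)(I+\eta A)^{2j}$. Unrolling the
recursion
$\Sigma_t=(I+\eta A)\Sigma_{t-1}(I+\eta A)+\eta^2\E[\Delta\Sigma_{t-1}\Delta]$
gives
\[
\E\left[(Z_T\bg)^\top(I-A)Z_T\bg\right]=\tr(D_T\Sigma_0)+
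\eta^2\sum_{j=1}^T\tr\left(D_{j-1}\E[\Delta\Sigma_{T-j}\Delta]\right).
\]
For $j\ge1$, let $h_j(s)=(1-s+\frac1{\eta j})(1+\eta s)^{2j}$. Differentiating and
using $\eta\le1$ shows that $h_j$ is nondecreasing on $[0,1]$. Moreover,
$D_{j-1}\preceq D_j\preceq h_j(A)$. By \eqref{eq:sigma}, \lemref{lem:major} and
\eqref{eq:vn}, the expectation above is at most
\[
1.003\left(\sum_i\Big(1-s_i+\frac1{\eta T}\Big)\mu_i+
\eta^2b\sum_{j=1}^T\sum_i\Big(1-s_i+\frac1{\eta j}\Big)\mu_i\right).
\]
By \eqref{eq:mu}, this is at most
$C\Lambda(\epsilon+\eta b\log T)\le C\epsilon\Lambda$. By Markov's inequality,
$(Z_T\bg)^\top(I-A)Z_T\bg\le C\epsilon\Lambda$ except with probability $0.1$.
Dividing by $\norm{Z_T\bg}^2$ completes the proof.

\end{document}
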